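# GRADIENT DESCENT ON A KERNEL ESTIMATOR OF CONDITIONAL MUTUAL INFORMATION ATTAINS TRUE CONDITIONAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimators of conditional mutual information (CMI) are used as training objectives, but their guarantees concern independent samples and do not cover data that an optimizer has moved to make the estimate small. In this article, we analyze the optimizer itself. We run stochastic gradient descent on a product-kernel estimator of $I(U;V\mid W)$ for mixed-type data, with all $n$ values of $V$ as free parameters. Our tail, smoothness, and log-Sobolev assumptions concern only the sampling distribution. With $D$ continuous coordinates, and up to logarithmic factors, the expected training loss stays within $n^{-2/(D+4)}$ of the true CMI per record at every iteration. The true CMI decays exponentially to a level of at most $n^{-1/(D+4)}$, and the law of a record converges in relative entropy to the conditionally independent law closest to the original one. For scalar $V$, the algorithm asymptotically reaches this law with the least possible squared distortion, although its objective has no distortion term. A logit relaxation extends the conditional-independence guarantee to all eight categorical–continuous configurations.

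## 1 INTRODUCTION

Many tasks in fair learning and data repair ask that a variable $V$ carry no information about an attribute $U$ beyond what a third variable $W$ explains (Hardt et al., 2016; Pirhadi et al., 2024). If $P$ is the law of $(U,V,W)$, the violation is measured by

$$I(U;V\mid W)=\mathrm{KL}(P\,\|\,\Pi),\qquad \Pi=P_W\,P_{U\mid W}\,P_{V\mid W}. \tag{1}$$

The law $\Pi$ minimizes $\mathrm{KL}(P\|\cdot)$ over all laws with $U\perp V\mid W$. We call it the *information projection* of $P$.

A natural way to enforce the requirement is to apply gradient descent to an estimate of (1). For this purpose, Anonymous (2027) introduces Product-CMI, a differentiable kernel estimator for mixed-type data. That paper proves consistency on independent samples and observes experimentally that descent moves toward conditional independence. It notes that its theory does not guarantee convergence of an optimizer.

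The missing guarantee has a computational part and a statistical part. The objective is nonconvex, so descent might stall. It might also lower the estimate while hiding the dependence, a failure observed for adversarial objectives (Elazar & Goldberg, 2018). When the data values are the parameters, no uniform convergence theorem can exclude this. For categorical $U$, writing $U_i$ into remote decimal digits of $V_i$ barely changes a continuous estimator, yet it reveals $U_i$ completely. A proof must therefore use the dynamics.

We give such a proof for a version of Product-CMI whose log-ratio is evaluated at jittered sample points. The central observation is that each step increases the joint entropy per record of the unsmoothed data by at least as much as it decreases the estimate, up to a small error. Hiding dependence at fine scales would cost entropy that the dynamics does not give up. Our contributions are:

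- **Consistency along the optimization path:** The expected loss tracks the true CMI between the entire columns $\mathbf U$ and $\mathbf V$, even for an observer who knows the optimizer's random seed (Theorem 1).
- **Global convergence:** In polynomially many steps, the true CMI becomes polynomially small and the data approach the law $\Pi$. The mean squared displacement is controlled by the initial CMI (Theorem 2). Corollary 1 treats categorical $V$.
- **An optimal implicit bias:** For scalar $V$, descent approximately conserves each record's conditional rank and converges to the optimal transport repair onto $\Pi$ (Theorem 3).

## 2 Related Work

**CMI estimators and objectives.** Mesner & Shalizi (2021), Zan et al. (2022), and Anonymous (2027) study mixed-type CMI estimation from independent observations. Neural objectives provide variational bounds whose quality depends on an auxiliary model (Belghazi et al., 2018; Cheng et al., 2020). Xu (2026) trains with a discrete plug-in CMI penalty and proves bias and concentration bounds for independent hard counts. These results do not control the dependence left in a sample after optimization on that sample.

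**Removing dependence by moving data.** Quantile repairs are due to Feldman et al. (2015) and Johndrow & Lum (2019). The limiting map in Theorem 3 is of this known type; our contribution is that descent on CMI finds it. Tabak et al. (2022) move sample points along data-driven flows to solve barycenter problems. Yu et al. (2025) impute missing data by reducing mutual information, and show that the population quantity does not increase when each inner problem is solved exactly. We know of no earlier finite-sample global convergence theorem for descent on a nonparametric estimator of CMI, or of mutual information, with a conclusion about the true information.

**Entropy methods for particle systems.** Regularized entropies underlie deterministic particle methods for diffusion (Lions & Mas-Gallic, 2001; Carrillo et al., 2019), where the unregularized entropy serves as an auxiliary Lyapunov function. We borrow the idea of tracking the *joint* entropy of all particles from Banerjee et al. (2025), who analyze Stein variational gradient descent. Balasubramanian (2026) applies it to kernel score flows and obtains time-averaged residual bounds under regularity assumptions on the trajectory. Both works have a prescribed target. Our objective is a difference of entropies with no prescribed target and no restoring force on the law of $(V,W)$. Controlling that law is the main additional difficulty.

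## 3 Jittered Product-CMI and Its Optimization

### 3.1 Mixed-Type Estimator

Let $Z_i=(U_i,V_i,W_i)$, $i=1,\ldots,n$, be the observations. Each of $U$ and $W$ may have a finite categorical part and a Euclidean part. Take $V\in\mathbb R^d$ for now, and let $D\ge d$ be the total Euclidean dimension. Densities and entropies $\mathcal H$ refer to counting measure on categorical coordinates and Lebesgue measure on the others. Norms, gradients, and translations act on Euclidean coordinates only.

For $S\subseteq\{U,V,W\}$, let $K_S(x,z)$ be the product of exact-match indicators for the categorical coordinates of $S$ and $\mathcal N(0,h^2)$ densities for the differences of its Euclidean coordinates. For a configuration $\mathbf z=(z_1,\ldots,z_n)$, define

$$f_S(x)=\frac1n\sum_{j=1}^nK_S(x,z_j),\qquad f=f_{UVW},\qquad \widehat I=\int f\log\frac{f\,f_W}{f_{UW}f_{VW}}. \tag{2}$$

Let $\iota$ be a uniform index, let $\zeta\sim\mathcal N(0,\mathrm{Id}_D)$, and put $X=z_\iota+h\zeta$. Then $X$ has density $f$, and $\widehat I$ is its CMI. We write $\mathsf E$ and $\mathsf P$ for expectation and probability over $(\iota,\zeta)$ with $\mathbf z$ fixed.

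The ratio in (2) is that of Anonymous (2027), except that we retain the self term and evaluate at jittered points. This makes (2) a combination of smoothed plug-in entropies (Goldfeld et al., 2020), with $0\le\widehat I\le\log n$. The unfloored leave-one-out version, by contrast, is unbounded below. For constant $W$ and binary $U$, it tends to $-\infty$ when records form opposite-label pairs that move apart.

### 3.2 Stochastic Gradient Descent

With weights $\omega_j^S(x)=K_S(x,z_j)/(nf_S(x))$, define the score

$$s(x)=\nabla_v\log\frac{f(x)}{f_{VW}(x)}=\frac1{h^2}\sum_j\left\{\omega_j^{UVW}(x)-\omega_j^{VW}(x)\right\}v_j. \tag{3}$$

Differentiating (2) and integrating by parts gives

$$\bar g_i:=n\nabla_{v_i}\widehat I=\mathsf E\,s(z_i+h\zeta). \tag{4}$$

Since $\int fs\,du=\nabla_vf_{VW}-\nabla_vf_{VW}=0$, we also have

$$\mathsf E[s(X)\mid X_V,X_W]=0. \tag{5}$$

The algorithm starts at $V_i^0=V_i$, holds $U_i$ and $W_i$ fixed, and iterates

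$$V_i^{k+1}=V_i^k-\eta\,g_i^k,\qquad g_i^k=s_k(Z_i^k+h\xi_i^k). \tag{6}$$

Here $Z_i^k=(U_i,V_i^k,W_i)$, and a subscript $k$ means evaluation at $\mathbf Z^k$. The jitters $\xi_i^k$ are independent standard Gaussian vectors conditioned on $|\xi_i^k|\le\log n$. Their collection is denoted by $\Xi$. Each step costs $O(n^2)$ operations and requires no numerical integration.

### 3.3 Categorical Relaxation

If $V\in\{1,\ldots,d\}$, fix any $\varsigma>0$ and initialize logits $\widetilde V_i=\mathbf e_{V_i}+\varsigma\varepsilon_i$. Here $\mathbf e_l$ is a one-hot vector and the $\varepsilon_i$ are independent standard Gaussians, which are not part of $\Xi$. We run (6) on the logits, count their coordinates in $D$, and output the index of the largest logit.

## 4 Statistical Guarantees

This section states the assumptions and results. All proofs are in Appendix A.

### 4.1 Assumptions and Entropy Balance

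For a density $q$, let $\Phi(q)=4\int|\nabla\sqrt q|^2$ be its Fisher information.

A1 **(Sampling).** The $Z_i$ are i.i.d. with density $p$, where $\Phi(p)<\infty$ and $\mathbb Ee^{c|Z_1|}<\infty$ for some $c>0$.

A2 **(Smoothness).** For all $(v,w)$, $p(v\mid w)=e^{-\psi(v,w)}$. In the Euclidean coordinates, $\psi$ is $C^3$ with bounded second and third derivatives.

A3 **(Log-Sobolev inequality).** There is $\alpha>0$ such that, for every $w$, the law $\pi=p(\cdot\mid w)$ satisfies $\int a^2\log a^2\,d\pi\le(2/\alpha)\int|\nabla a|^2d\pi$ for all smooth $a$ with $\int a^2d\pi=1$.

A4 **(Tuning).** For a fixed $\epsilon>0$, we have $n^{-1/(D+4)}\le h\le n^{-\epsilon}$ and $0<\eta\le h^6$. The algorithm runs for $N=\lfloor(\log n)^2/\eta\rfloor$ steps.

Assumptions A1–A3 hold for every nondegenerate Gaussian vector. They also hold when $U,W$ are categorical and $V$ is any bounded variable plus independent isotropic Gaussian noise (Appendix A.5). This includes both data-generating families in the main benchmark of Anonymous (2027). The initial dependence need not be weak.

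We write $\widetilde O(x)$ for a quantity whose absolute value is at most $C(\log n)^Cx$ for all large $n$, uniformly over $k\le N$. The constant depends only on $P$ and $\epsilon$, and on $\varsigma$ in the categorical case.

The following quantities describe the actual iterates, with no smoothing:

$$I_k=\frac1nI(\mathbf U;\mathbf V^k\mid\mathbf W,\Xi),\qquad B_k=\frac1n\mathbb E\,\mathrm{KL}\!\left(\mathrm{Law}(\mathbf V^k,\mathbf W\mid\Xi)\,\middle\|\,P_{VW}^{\otimes n}\right),$$

$$R_k=\frac1n\mathbb E\,\mathrm{KL}\!\left(\mathrm{Law}(\mathbf Z^k\mid\Xi)\,\middle\|\,\Pi^{\otimes n}\right),\qquad H_k=\frac1n\mathcal H(\mathbf Z^k\mid\Xi).$$

Thus $I_k$ is the remaining dependence per record, $B_k$ measures the change in the law of $(V,W)$, and $R_0=I_0=I(U;V\mid W)$. Moreover,

$$R_k=I_k+B_k,\qquad I(U_1;V_1^k\mid W_1)\le\mathrm{KL}(\mathrm{Law}(Z_1^k)\|\Pi)\le R_k. \tag{7}$$

The first two relations follow from the chain rule. The last uses convexity, superadditivity of relative entropy against a product law, and exchangeability.

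Put $J=\mathsf E|s(X)|^2$ and $\Delta=\mathsf E|s(X)-\bar g_\iota|^2$, so that $n^{-1}\sum_i|\bar g_i|^2=J-\Delta$.

**Lemma 1** (Entropy balance). *Under A1 and A4, for every $k<N$,*

$$H_{k+1}-H_k=\eta\,\mathbb EJ_k+\eta\,\widetilde O(h^2), \tag{8}$$

$$\mathbb E\widehat I_{k+1}-\mathbb E\widehat I_k=-\eta\,\mathbb E[J_k-\Delta_k]+\eta\,\widetilde O(h^2). \tag{9}$$

The same term $J_k$ drives both equations. Because $\Delta_k\ge0$, the gain in true entropy covers the decrease in the estimate.

### 4.2 Theoretical Results

**Theorem 1** (Consistency along the optimization path). *Under A1–A4,*

$$\max_{k\le N}\left|\mathbb E\widehat I_k-I_k\right|=\widetilde O(h^2),\qquad \max_{k\le N}B_k=\widetilde O(h^2).$$

The order $h^2$ is that of the ordinary smoothing bias before any optimization. Fitting $nd$ parameters to the estimator therefore costs only logarithmic factors in this bound.

**Theorem 2** (Global convergence). *Under A1–A4, there are $c_1,C_1>0$, depending only on $\alpha$ and the bound on $\nabla_v^2\psi$, such that for all $k\le N$,*

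$$R_k\le e^{-c_1\eta k}I_0+\widetilde O(h),\qquad \mathbb E|V_1^k-V_1|^2\le C_1I_0+\widetilde O(h).$$

*In particular, take $h=n^{-1/(D+4)}$ and $\eta=h^6$. After $N\le n^{6/(D+4)}(\log n)^2$ steps, each of $I_N$, $I(U_1;V_1^N\mid W_1)$, and $\mathrm{KL}(\mathrm{Law}(Z_1^N)\|\Pi)$ is $\widetilde O(n^{-1/(D+4)})$.*

The objective has useless global minimizers, such as configurations in which all $v_i$ coincide. Theorem 2 shows that descent avoids them and selects $\Pi$, which the algorithm is never given.

For scalar $V$, we can identify where each record goes. Let $F_{V\mid UW}$ and $F_{V\mid W}$ be the conditional distribution functions under $P$, and set

$$V_i^\star=F_{V\mid W}^{-1}\!\left(F_{V\mid UW}(V_i\mid U_i,W_i)\,\middle|\,W_i\right).$$

**Theorem 3** (Convergence to the optimal repair). *Under A1–A4 with $d=1$,*

$$\mathbb E\left|F_{V\mid W}(V_1^N\mid W_1)-F_{V\mid UW}(V_1\mid U_1,W_1)\right|=\widetilde O(\sqrt h),$$

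*and $\mathbb E|V_1^N-V_1^\star|^2\to0$. Consequently,*

$$\lim_{n\to\infty}\mathbb E|V_1^N-V_1|^2=\min_{V':\,(U,V',W)\sim\Pi}\mathbb E|V'-V|^2\le2\inf_{V':\,U\perp V'\mid W}\mathbb E|V'-V|^2.$$

These results cover the four type configurations with continuous $V$. The remaining four follow from the relaxation.

**Corollary 1** (Categorical $V$). *Let $V\in\{1,\ldots,d\}$ and assume A1 and A4. Suppose $\mathbb P(V=l\mid W=w)\propto e^{\theta_l(w)}$, where the $\theta_l$ have bounded continuous derivatives of orders one to three. For each fixed $\varsigma>0$, the output $\widehat{\mathbf V}$ of Section 3.3 satisfies*

$$\frac1nI(\mathbf U;\widehat{\mathbf V}\mid\mathbf W,\Xi)=\widetilde O(h),\qquad \mathrm{TV}\!\left(\mathrm{Law}(U_1,\widehat V_1,W_1),\Pi\right)\le de^{-1/(4\varsigma^2)}+\widetilde O(\sqrt h).$$

## 5 Discussion and Limitations

Descent on a kernel CMI estimator removes true conditional dependence, even with enough freedom to deceive the estimator. It also preserves the law of $(V,W)$ and, for scalar $V$, conditional ranks.

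The results concern data repair with free values and with CMI as the only objective. They do not cover an added task loss, a neural parameterization, or new records. They apply to the jittered estimator (2), and we make no claim about descent on the leave-one-out version. Theorem 1 concerns the expected loss and does not give a confidence bound from a single run.

We do not claim that the level $\widetilde O(h)$ in Theorem 2 or the step size $h^6$ is optimal. The rates deteriorate with $D$, and the constants in Corollary 1 deteriorate as $\varsigma\to0$. This article contains no experiments.

## REFERENCES

Anonymous. Differentiable estimation of conditional mutual information for mixed-type data. Under review at *ICLR*, 2027.

Dominique Bakry and Michel Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123:259–281, 1996.

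Krishnakumar Balasubramanian. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795, 2026.

Sayan Banerjee, Krishnakumar Balasubramanian, and Promit Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. In *ICLR*, 2025.

Jean-Baptiste Bardet, Nathaël Gozlan, Florent Malrieu, and Pierre-André Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: Explicit bounds and dimension dependence. *Bernoulli*, 24(1):333–353, 2018.

Mohamed Ishmael Belghazi et al. Mutual information neural estimation. In *ICML*, 2018.

José A. Carrillo, Katy Craig, and Francesco S. Patacchini. A blob method for diffusion. *Calculus of Variations and Partial Differential Equations*, 58:53, 2019.

Pengyu Cheng et al. CLUB: A contrastive log-ratio upper bound of mutual information. In *ICML*, 2020.

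Yanai Elazar and Yoav Goldberg. Adversarial removal of demographic attributes from text data. In *EMNLP*, 2018.

Michael Feldman et al. Certifying and removing disparate impact. In *KDD*, 2015.

Ziv Goldfeld, Kristjan Greenewald, Jonathan Niles-Weed, and Yury Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 66(7), 2020.

Moritz Hardt, Eric Price, and Nati Srebro. Equality of opportunity in supervised learning. In *NeurIPS*, 2016.

James E. Johndrow and Kristian Lum. An algorithm for removing sensitive information: Application to race-independent recidivism prediction. *Annals of Applied Statistics*, 13(1), 2019.

Michel Ledoux. Isopérimétrie et inégalités de Sobolev logarithmiques gaussiennes. *C. R. Acad. Sci. Paris*, 306, 1988.

Michel Ledoux. A simple analytic proof of an inequality by P. Buser. *Proceedings of the AMS*, 121(3):951–959, 1994.

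Pierre-Louis Lions and Sylvie Mas-Gallic. Une méthode particulaire déterministe pour des équations diffusives non linéaires. *C. R. Acad. Sci. Paris*, 332, 2001.

Octavio César Mesner and Cosma Rohilla Shalizi. Conditional mutual information estimation for mixed, discrete and continuous data. *IEEE Transactions on Information Theory*, 67(1):464–484, 2021.

Felix Otto and Cédric Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173(2):361–400, 2000.

Alireza Pirhadi et al. OTClean: Data cleaning for conditional independence violations using optimal transport. *Proceedings of the ACM on Management of Data*, 2(3), 2024.

Esteban G. Tabak, Giulio Trigila, and Wenjun Zhao. Distributional barycenter problem through data-driven flows. *Pattern Recognition*, 130, 2022.

Shizhou Xu. Separation-utility Pareto frontier: An information-theoretic characterization. arXiv:2602.04408, 2026.

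Jiahao Yu, Qizhen Ying, Leyang Wang, Ziyue Jiang, and Song Liu. Missing data imputation by reducing mutual information with rectified flows. In *NeurIPS*, 2025.

Lei Zan et al. A conditional mutual information estimator for mixed data and an associated conditional independence test. *Entropy*, 24(9):1234, 2022.

# SUPPLEMENTARY MATERIAL

## A COMPLETE PROOFS

Throughout, $L=\log n$ and $n$ is large. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. For $\delta\in(\mathbb R^d)^n$, let $\|\delta\|_\infty=\max_i|\delta_i|$. In each categorical stratum, $f_S$ is either identically zero or everywhere positive, and strata of the first kind are ignored. We repeatedly use that A4 gives $\eta h^{-4}\le h^2$ and $(nh^D)^{-1}\le h^4$.

### A.1 Proof of Lemma 1

**Pointwise bounds.** Fix any configuration, a point $x=z_i+h\xi$, and $S\in\{UVW,VW\}$. Put $y_j=(v_j-x_V)/h$ and $\bar y^S=\sum_j\omega_j^Sy_j$, so that $\nabla_v\log f_S(x)=\bar y^S/h$. We have

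$$\omega_j^S\le K_S(x,z_j)/K_S(x,z_i)\le e^{(|\xi|^2-|y_j|^2)/2}.$$

Hence $\sum_j\omega_j^Se^{|y_j|^2/2}\le ne^{|\xi|^2/2}$, and Jensen's inequality gives

$$\sum_j\omega_j^S|y_j|^2\le2L+|\xi|^2,\qquad |\nabla_v\log f_S(x)|+|s(x)|\le Ch^{-1}(\sqrt L+|\xi|). \tag{10}$$

If the $y_j$ move with velocities $\dot y_j$, then $\bar y^S$ moves with velocity

$$\sum_j\omega_j^S\left\{\dot y_j-(y_j-\bar y^S)(y_j\cdot\dot y_j)\right\}. \tag{11}$$

By (10), its norm is at most $(1+2L+|\xi|^2)\max_j|\dot y_j|$. Thus $Ch^{-2}(L+|\xi|^2)$ bounds both $|\mathrm{div}_vs(x)|$ and the total derivative of $\mathbf v\mapsto s(z_i+h\xi)$ in any direction with $\|\delta\|_\infty\le1$. Uniformly over configurations and admissible jitters,

$$\|g\|_\infty+\|\bar g\|_\infty=\widetilde O(h^{-1}),\qquad \|\nabla_{\mathbf v}g\|+\|\nabla_{\mathbf v}\bar g\|=\widetilde O(h^{-2}), \tag{12}$$

where the operator norms are induced by $\|\cdot\|_\infty$. By (10) and the Gaussian tail bound, the mean of $g_i$ over the truncated jitter differs negligibly from $\bar g_i$.

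**Confinement.** Let $\lambda=L^{-2}$, $\varphi(v)=\sum_{l=1}^d\cosh(\lambda v^{(l)})$, and $M=n^{-1}\sum_i\varphi(v_i)$. Then $|\nabla\varphi|\le\lambda\varphi$ and $\|\nabla^2\varphi(v+t)\|\le\lambda^2e^{\lambda|t|}\varphi(v)$. By (5) and (10),

$$\Big|\frac1n\sum_i\nabla\varphi(v_i)\cdot\bar g_i\Big|=\left|\mathsf E\left[\{\nabla\varphi(v_\iota)-\nabla\varphi(X_V)\}\cdot s(X)\right]\right|\le C\lambda^2\sqrt L\,M.$$

Taylor's formula and (12) give

$$\mathbb E[M_{k+1}\mid\mathbf Z^k]\le M_k\{1+C\eta\lambda^2\sqrt L+\eta\widetilde O(h^4)\}\le M_k(1+\eta L^{-2}).$$

Therefore $\mathbb EM_k\le e\,\mathbb EM_0\le C$ for $k\le N$. Exchangeability, A1, and the Cauchy–Schwarz inequality yield

$$\mathbb E\exp(c|Z_i^k|/L^2)\le C. \tag{13}$$

In particular, every fixed moment of $Z_i^k$ is $\widetilde O(1)$. For each $k$, the event $\mathcal E_k=\{\max_i|Z_i^k|\le L^4\}$ fails with negligible probability.

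**The loss.** By (4), (12), and Taylor's formula,

$$\widehat I_{k+1}=\widehat I_k-\frac\eta n\sum_i\bar g_i\cdot g_i+\widetilde O(\eta^2h^{-4}).$$

Taking expectations proves (9).

**The entropy.** Fix the jitters and $(\mathbf u,\mathbf w)$. Since $\eta\|\nabla_{\mathbf v}g\|\le1/2$, the map $\mathbf v\mapsto\mathbf v-\eta g$ is a diffeomorphism. The eigenvalues of $\nabla_{\mathbf v}g$ are bounded by its operator norm, so a change of variables gives

$$H_{k+1}-H_k=\frac1n\mathbb E\log\det(\mathrm{Id}-\eta\nabla_{\mathbf v}g)=-\frac\eta n\mathbb E\sum_i\mathrm{div}_{v_i}g_i+\widetilde O(\eta^2h^{-4}).$$

Here $H_0$ is finite by A1, so every $H_k$ is finite. Together with (13), this makes all marginal and conditional entropies used below finite.

The variable $v_i$ enters $g_i$ through the evaluation point $x_i=z_i+h\xi_i$ and through the $i$th kernel center. The first dependence contributes $(\mathrm{div}_vs)(x_i)$ to $\mathrm{div}_{v_i}g_i$. The current jitters are independent of $\mathbf Z^k$. Averaging over them and over $i$ gives, up to a negligible error,

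$$\int f\,\mathrm{div}_vs=-\int f\,(s+\nabla_v\log f_{VW})\cdot s=-J,$$

where the last step uses (5).

By (11), the second dependence contributes the difference, between $S=UVW$ and $S=VW$, of

$$h^{-2}\omega_i^S(x_i)\{d-(y_i-\bar y^S)\cdot y_i\}=\omega_i^S(x_i)\,\widetilde O(h^{-2}).$$

The jitter density is at most twice the Gaussian density, and $\omega_i^S\le h^{-D}/(nf_S)$. On $\mathcal E_k$, therefore,

$$\frac1n\sum_i\mathbb E_\xi\,\omega_i^S(x_i)\le2\int_{|x_S|\le2L^4}f_S\,\frac{h^{-D}}{nf_S}\,dx_S=\widetilde O(h^4).$$

Off $\mathcal E_k$ we use $\omega_i^S\le1$. The second contribution thus averages to $\widetilde O(h^2)$, which proves (8). ∎

### A.2 Proof of Theorem 1

We first compare the entropy of dependent records with that of their kernel estimate. Write $f^\sigma$ for the estimate at bandwidth $\sigma$, with $\mathcal H(f^\sigma_\varnothing)=0$.

**Lemma 2** (Entropy comparison). *Let $S,T\subseteq\{U,V,W\}$ be disjoint, let $\sigma\in\{h/2,h\}$, and build $f^\sigma$ from $\mathbf Z^k$. Under A1 and A4,*

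$$\frac1n\mathcal H(\mathbf Z_S^k\mid\mathbf Z_T^k,\Xi)\le\mathbb E\left[\mathcal H(f_{S\cup T}^\sigma)-\mathcal H(f_T^\sigma)\right]+\widetilde O(h^2).$$

*Proof.* Drop the superscript $k$. Draw $m=\lceil nh^2\rceil$ uniform indices $j_1,\ldots,j_m$, independently of each other and of everything else, and let $A$ be the set they form. For fixed indices, the chain rule and removal of conditioning give

$$\mathcal H(\mathbf Z_S\mid\mathbf Z_T,\Xi)\le\sum_{i\in A}\mathcal H(Z_{i,S})+\sum_{i\notin A}\mathcal H(Z_{i,S}\mid Z_{i,T},\mathbf Z_A).$$

By (13), the first sum is at most $\widetilde O(m)$. Let $X_i=Z_i+\sigma\zeta_i$ with fresh standard Gaussians $\zeta_i$. For $i\notin A$,

$$\mathcal H(Z_{i,S}\mid Z_{i,T},\mathbf Z_A)=\mathcal H(X_{i,S}\mid X_{i,T},\mathbf Z_A,\zeta_i)\le\mathcal H(X_{i,S}\mid X_{i,T},\mathbf Z_A).$$

For $i\in A$, the rightmost expression is a Gaussian entropy and is at least $-CL$. We may therefore sum it over all $i$ at a further cost of $\widetilde O(m)$.

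Let $q$ be any density determined by the indices and $\mathbf Z_A$. Bound each conditional entropy by the cross-entropy against $q(x_S\mid x_T)$, and average over the indices. This gives

$$\begin{aligned}\frac1n\mathcal H(\mathbf Z_S\mid\mathbf Z_T,\Xi)&\le-\mathbb E\int f^\sigma(x)\log q(x_S\mid x_T)\,dx+\widetilde O(m/n)\\&\le\mathbb E\left[\mathcal H(f_{S\cup T}^\sigma)-\mathcal H(f_T^\sigma)\right]+\mathbb E\,\mathrm{KL}(f^\sigma\|q)+\widetilde O(h^2).\end{aligned}$$

It remains to choose $q$. Let $K^\sigma$ be the full product kernel, $K_0=(2\pi\sigma^2)^{-D/2}$ its maximum, and $\beta(x)=e^{-(|x|-L^4)_+}$. Take

$$q(x)=\frac{\sum_{l=1}^mK^\sigma(x,Z_{j_l})+K_0\beta(x)}{m+K_0\int\beta}.$$

Given $\mathbf Z$, the variables $Y_l=K^\sigma(x,Z_{j_l})/K_0$ are i.i.d. in $[0,1]$ with mean $\mu=f^\sigma(x)/K_0$. By convexity of $y\mapsto t^y$,

$$\mathbb E\Big[\frac1{1+\sum_lY_l}\,\Big|\,\mathbf Z\Big]=\int_0^1\mathbb E[t^{Y_1}\mid\mathbf Z]^m\,dt\le\int_0^1(1-\mu+\mu t)^m\,dt\le\frac1{m\mu}.$$

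Since $\beta\le1$, it follows that $\mathbb E[f^\sigma(x)/q(x)\mid\mathbf Z]\le(1+K_0\int\beta/m)/\beta(x)$. Jensen's inequality now gives

$$\mathbb E\,\mathrm{KL}(f^\sigma\|q)\le\frac{K_0\int\beta}m+\mathbb E(|X_1|-L^4)_+.$$

The first term is $\widetilde O(1/(nh^{D+2}))=\widetilde O(h^2)$, and the second is negligible by (13). ∎

**Initial accuracy.** We use de Bruijn's identity: the derivative of entropy with respect to the variance of added Gaussian noise is $\Phi/2$. We also use that $\Phi$ does not increase under convolution or marginalization.

At $k=0$, concavity of entropy gives $\mathbb E\mathcal H(f_S)\le\mathcal H(\mathbb Ef_S)\le\mathcal H(p_S)+h^2\Phi(p)/2$. Lemma 2 with $T=\varnothing$ gives the reverse bound up to $\widetilde O(h^2)$. Thus

$$\mathbb E\mathcal H(f_S)=\mathcal H(p_S)+\widetilde O(h^2)\quad\text{at }k=0. \tag{14}$$

For $S=UW$ and $S=W$, this holds at every $k$, because these coordinates do not move. Define $G_k=R_k-\mathbb E\widehat I_k$. By (14), $G_0=\widetilde O(h^2)$.

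**The gap controls regularity.** Put $\Psi_k=\mathbb E\psi(V_1^k,W_1)$, let $\Phi_k$ be the Fisher information of $f$ at step $k$, and define

$$\kappa=\int f_{VW}\log\frac{f_{VW}}{f_W\,p(v\mid w)}\ge0.$$

The definitions give

$$R_k=\mathcal H(p_{UW})-H_k+\Psi_k,\qquad \widehat I+\kappa=\mathcal H(f_{UW})-\mathcal H(f)+\int f\psi. \tag{15}$$

By A2, $|\mathbb E\int f\psi-\Psi_k|\le Ch^2$. With (14), this yields

$$G_k=\mathbb E\kappa_k+\mathbb E\mathcal H(f)-H_k+\widetilde O(h^2).$$

Lemma 2 gives $H_k\le\mathbb E\mathcal H(f^{h/2})+\widetilde O(h^2)$. De Bruijn's identity gives $\mathcal H(f)-\mathcal H(f^{h/2})\ge\frac38h^2\Phi(f)$. Hence

$$\mathbb E\kappa_k+\tfrac38h^2\,\mathbb E\Phi_k\le G_k+\widetilde O(h^2). \tag{16}$$

**Regularity controls the growth of the gap.** Let $b=\nabla_v\psi$, which depends only on $(v,w)$. By (5),

$$\frac1n\sum_ib(z_i)\cdot\bar g_i=\mathsf E\left[\{b(z_\iota)-b(X)\}\cdot s(X)\right].$$

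By A2, $b(z_\iota)-b(X)=\nabla b(X)(z_\iota-X)+O(h^2|\zeta|^2)$, with $\nabla b$ bounded. Differentiating the Gaussian kernel gives Tweedie's formula, $\mathsf E[z_\iota-X\mid X]=h^2\nabla\log f(X)$. The last display is therefore at most $Ch^2\sqrt{J(1+\Phi(f))}$ in absolute value. Taylor's formula, (12), and (13) imply

$$\Psi_{k+1}-\Psi_k\le C\eta h^2\sqrt{\mathbb EJ_k\,(1+\mathbb E\Phi_k)}+\eta\,\widetilde O(h^2). \tag{17}$$

**Closing the estimates.** By (13), $H_N\le\mathcal H(Z_1^N)\le\widetilde O(1)$. Summing (8) gives $\sum_{k<N}\eta\,\mathbb EJ_k=\widetilde O(1)$. Since $N\eta\le L^2$, also $\sum_{k<N}\eta\sqrt{\mathbb EJ_k}=\widetilde O(1)$.

Let $\Phi_*=1+\max_{k\le N}\mathbb E\Phi_k$, which is finite because $\Phi(f)\le D/h^2$. Combine (8), (9), (15), and (17). The terms $\eta\,\mathbb EJ_k$ cancel, leaving

$$G_k+\sum_{j<k}\eta\,\mathbb E\Delta_j\le\widetilde O(h^2)\sqrt{\Phi_*}.$$

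With (16), this gives $\Phi_*\le\widetilde O(1)\sqrt{\Phi_*}$, so $\Phi_*=\widetilde O(1)$. Substituting back,

$$\mathbb E\Phi_k=\widetilde O(1),\qquad |G_k|+\mathbb E\kappa_k+\sum_{j<N}\eta\,\mathbb E\Delta_j=\widetilde O(h^2). \tag{18}$$

In particular, $I_k+B_k=\mathbb E\widehat I_k+\widetilde O(h^2)$. On the other hand, (14) and Lemma 2 with $S=U$ and $T=VW$ give

$$I_k=\mathcal H(U\mid W)-\frac1n\mathcal H(\mathbf U\mid\mathbf V^k,\mathbf W,\Xi)\ge\mathbb E\widehat I_k-\widetilde O(h^2).$$

Since $B_k\ge0$, both assertions follow. ∎

### A.3 Proof of Theorem 2

We need to bound $\widehat I$ by $J$. The estimate $f_{VW}$ may have nearly empty gaps, so it need not inherit a useful log-Sobolev constant. The next lemma charges these gaps to $\kappa$.

We use the following published result (Bakry & Ledoux, 1996, Section 4; see also Ledoux, 1994). Suppose $\pi=e^{-\psi}dv$ satisfies a log-Sobolev inequality and $\nabla^2\psi$ is bounded below. Then every set of measure $t\le1/2$ has boundary measure at least $\gamma t\sqrt{\log(1/t)}$, where $\gamma>0$ depends only on those two constants. By the coarea formula, every bounded, locally Lipschitz $\Theta\ge0$ with $\pi(\Theta>0)\le1/2$ then satisfies

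$$\int|\nabla\Theta|\,d\pi\ge\gamma\int_0^\infty\pi(\Theta>t)\sqrt{\log\frac1{\pi(\Theta>t)}}\,dt. \tag{19}$$

**Lemma 3** (Defective log-Sobolev inequality). *Under A2–A4, there is $C_0$, depending only on $\gamma$, such that every configuration with $\max_i|z_i|\le L^4$ satisfies*

$$\widehat I\le C_0J+\widetilde O(\kappa/h+1/n).$$

*Proof.* We insert a cutoff into the classical passage from isoperimetry to log-Sobolev inequalities (Ledoux, 1988). Fix $w$, put $\pi=p(\cdot\mid w)$, and define the following functions of $v$:

$$Q=\frac{f_{VW}}{f_W\,p(v\mid w)},\qquad \chi=\min(1,2Q),\qquad a_u=\sqrt{f/f_{VW}}.$$

Since $a_u^2=\sum_j\omega_j^{VW}K_U(u,u_j)$, we have $\int a_u^2\,du=1$ and $a_u^2\le nf_U(u)$. Also $\nabla a_u=a_us/2$.

Let $\Lambda(x,t)=x\log(x/t)-x+t\ge0$. The integral $\int\Lambda(a_u^2,t)Q\,d\pi$ is minimized at $t=\int a_u^2Q\,d\pi=f_{UW}/f_W$. Therefore

$$\widehat I=\int f_W(w)\int\inf_{t>0}\int\Lambda(a_u^2,t)\,Q\,d\pi\,du\,dw. \tag{20}$$

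Fix $u$ with $f_U(u)>0$, write $a=a_u$, and let $m$ be its smallest $\pi$-median. Set

$$\Gamma=\chi(a-m)^2,\quad \nu=\int\Gamma\,d\pi+\frac{f_U(u)}n,\quad \ell(t)=\log(e+t/\nu),\quad A=\int\Gamma\ell(\Gamma)\,d\pi.$$

Both $a^2$ and $\Gamma$ are at most $n^2\nu$. Hence $\ell(\Gamma)\le3L$ and $A<\infty$.

*Step 1: bounding $A$.* Let $\Gamma_\pm=\chi(a-m)_\pm^2$. The median property and Markov's inequality give $\pi(\Gamma_\pm>t)\le\min(1/2,\nu/t)$. Thus $\log(1/\pi(\Gamma_\pm>t))\ge c\,\ell(t)$. Apply (19) to $\Theta=\int_0^{\Gamma_\pm}\sqrt{\ell(t)}\,dt$ and change variables:

$$\int\sqrt{\ell(\Gamma_\pm)}\,|\nabla\Gamma_\pm|\,d\pi\ge c\gamma\int_0^\infty\ell(t)\,\pi(\Gamma_\pm>t)\,dt\ge\frac{c\gamma}2\int\Gamma_\pm\ell(\Gamma_\pm)\,d\pi.$$

The last step uses concavity and positivity of $\ell$. Almost everywhere,

$$|\nabla\Gamma|\le2\sqrt{\Gamma\chi}\,|\nabla a|+(a^2+m^2)|\nabla\chi|.$$

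Adding the inequalities for the two signs and using Cauchy–Schwarz,

$$A\le\frac C\gamma\left\{\Big(A\int\chi|\nabla a|^2d\pi\Big)^{1/2}+\sqrt L\int(a^2+m^2)|\nabla\chi|\,d\pi\right\}.$$

Young's inequality then gives

$$A\le C\gamma^{-2}\int\chi|\nabla a|^2d\pi+C\gamma^{-1}\sqrt L\int(a^2+m^2)|\nabla\chi|\,d\pi. \tag{21}$$

*Step 2: choosing $t$.* In (20), take $t=(m+\sqrt\nu)^2$. We use the elementary inequality

$$\Lambda(a^2,t)\le C(a-\sqrt t)^2\log(e+a^2/t).$$

On $\mathcal G=\{1/2\le Q\le2\}$ we have $\chi=1$. There, $(a-\sqrt t)^2\le2(\Gamma+\nu)$ and $a^2/t\le2+2\Gamma/\nu$, so $\Lambda(a^2,t)\le C(\Gamma+\nu)\ell(\Gamma)$. Jensen's inequality gives $\int\ell(\Gamma)\,d\pi\le\log(e+1)$, and $\ell\ge1$ gives $\nu\le A+f_U(u)/n$. Off $\mathcal G$, we use $\Lambda(a^2,t)\le2La^2+t$. Together,

$$\int\Lambda(a^2,t)Q\,d\pi\le C\Big(A+\frac{f_U(u)}n\Big)+\int_{\mathcal G^c}(2La^2+t)Q\,d\pi. \tag{22}$$

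*Step 3: integrating.* Since $m^2\le2\int a^2d\pi$, we have $\int m^2du\le2$, $\int\nu\,du\le4$, and $\int t\,du\le12$. Also $\chi\le2Q$, and $|\nabla\chi|=2Q|\nabla\log Q|\mathbf 1\{Q<1/2\}$ almost everywhere. Substituting (21) and (22) into (20) gives

$$\widehat I\le C\gamma^{-2}J+C\gamma^{-1}\sqrt L\;\mathsf E\!\left[\mathbf 1\{Q(X)<\tfrac12\}\,|\nabla_v\log Q(X)|\right]+CL\,\mathsf P\!\left(Q(X)\notin[\tfrac12,2]\right)+\frac Cn.$$

Now $\kappa=\int f_W\int\Lambda(Q,1)\,d\pi\,dw$, and $Q\le C\Lambda(Q,1)$ outside $[1/2,2]$. The probability above is therefore at most $C\kappa$.

Finally, $\nabla_v\log Q=\nabla_v\log f_{VW}+\nabla_v\psi$. By (10) and A2, this is $\widetilde O(h^{-1})$ at $X$ when $|\zeta|\le L$, and the event $|\zeta|>L$ contributes negligibly. The expectation is thus $\widetilde O(\kappa/h+1/n)$. ∎

**Decay.** Apply Lemma 3 on $\mathcal E_k$ and the bound $\widehat I\le L$ on its complement. By (18), $R_k\le C_0\mathbb EJ_k+\widetilde O(h)$. Equations (8), (15), (17), and (18), with Young's inequality, bound the increment of $R_k$. Hence, for some $\delta=\widetilde O(h)$ with $\delta\ge h$,

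$$R_k\le C_0\,\mathbb EJ_k+\delta,\qquad R_{k+1}-R_k\le-\frac\eta2\mathbb EJ_k+\eta\delta. \tag{23}$$

It follows that $R_{k+1}\le(1-\eta/(2C_0))R_k+C\eta\delta$. Iterating proves the first assertion with $c_1=1/(2C_0)$.

**Displacement.** We use a discrete version of the path-length argument of Otto & Villani (2000). Put $r_k=R_k+\delta$ and $x_k=\mathbb EJ_k+2\delta/C_0$. By (23), $x_k\ge r_k/C_0$ and $\eta x_k\le2(r_k-r_{k+1})+C\eta\delta$. Concavity of the square root gives

$$\eta\sqrt{\mathbb EJ_k}\le\sqrt{C_0}\,\frac{\eta x_k}{\sqrt{r_k}}\le4\sqrt{C_0}\,(\sqrt{r_k}-\sqrt{r_{k+1}})+C\eta\sqrt\delta.$$

Summing yields $\sum_{k<N}\eta\sqrt{\mathbb EJ_k}\le4\sqrt{C_0I_0}+\widetilde O(\sqrt h)$.

Up to a negligible error, $V_1^k-V_1$ equals $-\eta\sum_{j<k}\bar g_1^j$ plus a martingale. By (12), the martingale has second moment at most $N\eta^2\widetilde O(h^{-2})=\widetilde O(h^4)$. Exchangeability gives $\mathbb E|\bar g_1^j|^2\le\mathbb EJ_j$. Minkowski's inequality now proves the displacement bound with $C_1=32C_0$.

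The final assertion follows from (7), because $e^{-c_1\eta N}$ is negligible. ∎

### A.4 Proof of Theorem 3

**Conservation of ranks.** Let $\widehat F(x)=\int_{-\infty}^{x_V}f(v\mid x_U,x_W)\,dv$. Define the smoothed rank $\tau_i=\mathsf E\,\widehat F(z_i+h\zeta)$.

The value $\widehat F(z_i+h\zeta)$ is a convex combination of the standard normal distribution function at the points $\zeta_V+(v_i-v_j)/h$. Its weights $\omega_j^{UW}$ do not depend on $\mathbf v$. The first and second derivatives of $\tau_i$ in $\mathbf v$ are therefore bounded by $C/h$ and $C/h^2$ with respect to $\|\cdot\|_\infty$. With $x=z_i+h\zeta$, the derivative in the direction $\bar g$ is

$$\nabla_{\mathbf v}\tau_i\cdot\bar g=\mathsf E\Big[f(x_V\mid x_U,x_W)\Big\{\bar g_i-\sum_j\omega_j^{UVW}(x)\bar g_j\Big\}\Big].$$

The sum over $j$ equals $\mathsf E[\bar g_\iota\mid X=x]$. Conditional expectation is the best $L^2$ predictor, so

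$$\mathsf E\left|\bar g_\iota-\mathsf E[\bar g_\iota\mid X]\right|^2\le\mathsf E|\bar g_\iota-s(X)|^2=\Delta.$$

A density $q$ on $\mathbb R$ satisfies $\sup q\le\int|q'|\le\sqrt{\Phi(q)}$. Hence $\mathsf Ef(X_V\mid X_U,X_W)^2\le\Phi(f)$, and

$$\frac1n\sum_i|\nabla_{\mathbf v}\tau_i\cdot\bar g|\le\sqrt{\Phi(f)\,\Delta}.$$

In one step, $\tau_i$ changes by $-\eta\nabla_{\mathbf v}\tau_i\cdot\bar g$, plus a martingale increment of size $\widetilde O(\eta h^{-2})$, plus a remainder $\eta\widetilde O(h^2)$. Exchangeability, Cauchy–Schwarz, and (18) give

$$\mathbb E|\tau_1^N-\tau_1^0|\le\sum_{k<N}\eta\sqrt{\mathbb E\Phi_k\,\mathbb E\Delta_k}+\widetilde O(\sqrt\eta\,h^{-2}+h^2)=\widetilde O(h). \tag{24}$$

**Initial ranks.** Let $q,\tilde q$ be densities in variables $(y,v)$ with conditional distribution functions $F_q,F_{\tilde q}$. Then

$$\int q_Y(y)\sup_v|F_q(v\mid y)-F_{\tilde q}(v\mid y)|\,dy\le\tfrac12\left(\|q-\tilde q\|_1+\|q_Y-\tilde q_Y\|_1\right)\le\|q-\tilde q\|_1. \tag{25}$$

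By A1, $\|p(\cdot+x)-p\|_1\le|x|\sqrt{\Phi(p)}$, and the same bound holds for $p_{VW}$. At $k=0$, this gives $\|\mathbb Ef-p\|_1\le Ch$.

Also $\mathrm{Var}f(x)\le h^{-D}\mathbb Ef(x)/n$. Integrating the standard deviation over $|x|\le L^4$, and using A1 outside this set, gives $\mathbb E\|f-\mathbb Ef\|_1=\widetilde O(h^2)$. Apply (25) to the pairs $(f,p)$ and $(p,p(\cdot+h\zeta))$. By exchangeability,

$$\mathbb E\left|\tau_1^0-F_{V\mid UW}(V_1\mid U_1,W_1)\right|\le\mathbb E\|f-p\|_1+Ch=\widetilde O(h). \tag{26}$$

**Final ranks.** Write $F(z)=F_{V\mid W}(v\mid w)$. At step $N$,

$$\mathbb E|\tau_1^N-F(Z_1^N)|\le\mathbb E\int f|\widehat F-F|+\mathbb E|F(Z_1^N+h\zeta)-F(Z_1^N)|.$$

We have $\widehat I+\kappa=\int f\log\{f(v\mid u,w)/p(v\mid w)\}$. Pinsker's inequality, (18), and Theorem 2 bound the first term by $(\mathbb E\widehat I_N+\mathbb E\kappa_N)^{1/2}=\widetilde O(\sqrt h)$.

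In the second term, replacing the law of $Z_1^N$ by $\Pi$ costs at most $\sqrt{R_N}=\widetilde O(\sqrt h)$, by (7). Under $\Pi$, the term is at most $Ch$, by (25) applied to $p_{VW}$ and its translates. Combining these bounds with (24) and (26) proves the rank estimate.

**Convergence and optimality.** Each $F_{V\mid W}(\cdot\mid w)$ is continuous and strictly increasing, so $V_1^N\to V_1^\star$ in probability. By (7), (13), and Pinsker's inequality, uniformly in $r$,

$$\mathbb E\left[|V_1^N|^2\mathbf 1\{|V_1^N|>r\}\right]\le\mathbb E\left[|V|^2\mathbf 1\{|V|>r\}\right]+L^8\sqrt{R_N}+o(1).$$

Since $L^8\sqrt{R_N}\to0$, the squares are uniformly integrable, and the convergence holds in mean square.

Given $(U,W)$, the map $V\mapsto V^\star$ is the monotone rearrangement of $P_{V\mid UW}$ onto $P_{V\mid W}$. It therefore minimizes squared cost among all repairs with law $\Pi$.

For the last inequality, condition on $W=w$. Let $q_u\in L^2(0,1)$ be the quantile function of $V$ given $U=u$, and let $U'$ be an independent copy of $U$. By the quantile formula for optimal transport on the line, any repair independent of $U$ costs at least

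$$\min_q\mathbb E\|q_U-q\|_2^2=\tfrac12\mathbb E\|q_U-q_{U'}\|_2^2.$$

The repair $V'=q_{U'}(F_{V\mid UW}(V\mid U,w))$ produces the law $\Pi$ and costs $\mathbb E\|q_U-q_{U'}\|_2^2$. Averaging over $w$ completes the proof. ∎

### A.5 Proof of Corollary 1

We verify A1–A3 for $(U,\widetilde V,W)$. The exponential moment is inherited from $(U,V,W)$, and convexity bounds the Fisher information by $\Phi(p)+d/\varsigma^2$. Up to a constant, the conditional potential is

$$\psi(v,w)=\frac{|v|^2}{2\varsigma^2}-\log\sum_le^{\theta_l(w)+v^{(l)}/\varsigma^2}+\log\sum_le^{\theta_l(w)}.$$

The log-sum-exp function has bounded derivatives of every positive order, so A2 holds.

Bardet et al. (2018) show that if $\mu$ is supported in a ball of radius $r$ in $\mathbb R^d$, then $\mu*\mathcal N(0,\varsigma^2\mathrm{Id})$ satisfies a log-Sobolev inequality whose constant depends only on $(d,r,\varsigma)$. This gives A3 uniformly in $w$.

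The same argument verifies the bounded-plus-Gaussian example of Section 4.1. There, the second and third derivatives of $\psi-|v|^2/(2\varsigma^2)$ are constant multiples of cumulants of a bounded variable.

Theorem 2 now applies to the logits, and data processing gives the information bound. By (7) and Pinsker's inequality, the law of $(U_1,\widetilde V_1^N,W_1)$ is within $\widetilde O(\sqrt h)$ of $P_{UW}P_{\widetilde V\mid W}$ in total variation.

The latter law is obtained by drawing $(U,V',W)\sim\Pi$ and adding Gaussian noise to $\mathbf e_{V'}$. The index of the largest coordinate differs from $V'$ with probability at most

$$(d-1)\,\mathbb P\{\mathcal N(0,2\varsigma^2)>1\}\le de^{-1/(4\varsigma^2)}.$$

The triangle inequality completes the proof. ∎
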